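# How Well Can Transfer Prices Steer a Dispatcher? Worst-Case Bounds for Price-Directed Replenishment of Subsets

Claude

*Autonomous unpublished manuscript*

In price-directed replenishment, management announces a price for each item, and at every stockout a dispatcher chooses the replenishment of greatest net value. The prices are normally the optimal duals of a math program. We ask how well the *best* prices can do in the deterministic model with storage limits, vehicle capacity, and monotone subset costs. Let $k$ be the size of the largest subset that the math program must consider. We construct prices, from its primal solution, that keep long-run average cost within a factor $(2+o(1))\sqrt{k}$ of optimal from every initial state. On some instances, whose costs are not subadditive, every positive price vector loses a factor $\Omega(\sqrt{k})$. If total payments may be at most $\mu\ge1$ times the program's value, the best worst-case factor is $\Theta(\sqrt{k}+k/\mu)$. For metric routing costs we obtain $O(\log^2 k)$, provided that a vehicle can fill all tanks or that the dispatcher may plan overloaded tours which are then cut into truckloads.

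(*Inventory Routing; Price-Directed Operations; Transfer Pricing; Worst-Case Analysis*)

## 1. Introduction

We begin with the system and with an example in which marginal-cost prices misdirect the dispatcher. We then state our results and relate them to earlier work.

### 1.1. System Description

We use the model of Adelman (2003). Each item $i$ in a finite set $\mathbf I$ is consumed at rate $\lambda_i>0$ from a tank of size $\overline S_i$, and shortages are forbidden. A dispatch instantly delivers at most $\overline D$ units to a nonempty subset $I$ at cost $C_I>0$. Costs are monotone: $C_I\le C_J$ when $I\subseteq J$. Let $g^*$ be the infimum of the long-run average cost over all feasible schedules.

Management announces prices $V_i>0$. Whenever the inventory vector $\vec s$ has a zero component, the dispatcher solves

$$
\text{(R)}\qquad \max\ \sum_{i\in I}V_id_i-C_I
$$

over subsets $I$ that contain an empty item and quantities with $0\le d_i\le \overline S_i-s_i$ and $\sum_{i\in I}d_i\le\overline D$. This is repeated at the same instant until no item is empty.

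A *run* is any trajectory generated in this way, from any initial state and with any resolution of ties. If its $n$th dispatch visits $I_n$ at time $t_n$, with $t_1=0$, its cost rate is

$$
g=\limsup_{N\to\infty}\frac{1}{t_{N+1}}\sum_{n=1}^N C_{I_n}.
$$

Our benchmark is Adelman's program in frequencies $Z_I\ge0$ and average quantities $d_{i,I}\ge0$:

$$
\text{(NLP)}\qquad \mathrm{LB}=\min\sum_I C_IZ_I\quad\text{s.t.}\quad \sum_{I\ni i}d_{i,I}Z_I=\lambda_i,\quad \sum_{i\in I}d_{i,I}\le\overline D,\quad d_{i,I}\le\overline S_i .
$$

Its dual maximizes $\sum_i\lambda_iV_i$ subject to no replenishment having positive net value, even when all tanks are empty. Call a subset $I$ *eligible* if

$$
\sum_{i\in I}\overline S_i-\max_{i\in I}\overline S_i<\overline D .
$$

We use three facts from Adelman (2003, Theorems 2–4): there is no duality gap, $\mathrm{LB}\le g^*$, and (NLP) has an optimal solution that uses only eligible subsets.

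Let $k$ be the size of the largest eligible subset. The *markup* of a price vector is $\sum_i\lambda_iV_i/\mathrm{LB}$. Optimal dual prices $V^*$ have markup one.

### 1.2. Motivating Example

**Example 1.** There are $k\ge2$ customers on short spurs at the end of one road, so that $C_I=1+\epsilon|I|$ for a small $\epsilon>0$. All tanks have size one, $\overline D=k$, and $1=\lambda_1>\lambda_2>\dots>\lambda_k\ge1-\epsilon$.

One tour per unit time serves everybody, at cost $1+k\epsilon$. The dual prices charge the road to customer 1, and charge each other customer only for its spur. Such a customer is not worth a detour until its tank is completely empty, so nearly every stockout receives its own truck. In §6 we show that the resulting cost is about $k-1$ times optimal, and that doubling every price brings it within a factor of two.

Thus prices that measure cost well need not be prices that steer well.

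### 1.3. Pricing for Control

Adelman describes management's problem as choosing prices that induce the dispatcher to minimize long-run cost, and approximates it by the dual of (NLP). We study the problem itself, through four questions.

1. **What can prices guarantee?** Explicit prices give $g\le(2+o(1))\sqrt k\,\mathrm{LB}$ on every instance and every run (§3). The dual prices have no bounded ratio, even with three customers.
2. **Can other prices do better?** Not by more than a constant factor, over the class of monotone costs (§4).
3. **Must good prices overstate costs?** Yes. With markup at most $\mu\ge1$, the best worst-case ratio is $\Theta(\sqrt k+k/\mu)$ (§4).
4. **Does geometry help?** For metric routing costs the ratio falls to $O(\log^2k)$ if $\overline D\ge\sum_i\overline S_i$. The same holds for any $\overline D$ if the dispatcher ignores capacity and the tours are afterward cut into truckloads (§5).

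All results concern the myopic rule, without look-ahead.

### 1.4. Literature Review

**1.4.1. Price-Directed Control.** Maximizing net value goes back to Bell et al. (1983) and Dror and Ball (1987), and marginal-cost transfer pricing to Hirshleifer (1956). Adelman (2003) derives (R), gives a certificate of optimality, and reports near optimal performance on industrial data. He also observes that (R) with direct-shipment prices is a policy improvement step on direct shipment. This implies a ratio of $k$, which is the best general guarantee for (R) that we know from earlier work.

Later papers enlarge the class of policies. Adelman (2004) uses separable value functions, and Adelman and Klabjan (2012) use ridge functions. Greif et al. (2024) learn prizes that depend on the whole inventory state. The error bounds of de Farias and Van Roy (2003) depend on how well the basis fits the value function, so they do not yield a ratio for (R).

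**1.4.2. Approximation and Online Algorithms.** Bosman et al. (2017) give an $O(\log|\mathbf I|)$-approximation for uncapacitated routing with fixed turnover times. Their schedule is centrally planned. We do not improve that ratio; our subject is what the fixed rule (R) can be made to do.

Dividing a set's cost by the square root of its size appears in the universal set cover algorithm of Jia et al. (2005). Square-root ratios also arise in non-clairvoyant joint replenishment (Le et al. 2023, Ezra et al. 2024). There an adversary chooses the requests and the designer chooses the service rule. Here demand is known and the designer chooses only prices, so neither the upper nor the lower bounds carry over.

## 2. Single-Subset Analysis

Fix any positive prices and any run. We first show how the availability of one subset limits the dispatcher's losses. Write

$$
q_i=\min\{\overline S_i,\overline D\},\qquad \tau_i=q_i/\lambda_i,\qquad \tau_{\max}=\max_i\tau_i .
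$$

### 2.1. Complete and Short Dispatches

Let $s_{i,n}$ be the inventory just before dispatch $n$, and let $d_{i,n}$ be the quantity delivered. The dispatch has *revenue* $\pi_n=\sum_iV_id_{i,n}$ and *shortfall* $L_n=(C_{I_n}-\pi_n)^+$. Inventory balance gives

$$
\sum_{n\le N}d_{i,n}\le\overline S_i+\lambda_it_N. \tag{1}
$$

Choose an empty item $j_n\in I_n$ and call it the *trigger*. The dispatch is *complete* if the trigger receives $q_{j_n}$, and *short* otherwise. Two complete dispatches with the same trigger $j$ are at least $\tau_j$ apart.

**Lemma 1.** *A short dispatch $n$ with trigger $j$ carries exactly $\overline D$ units and satisfies $\pi_n\ge V_j\overline D$ and $L_n\le C_{\{j\}}$. Moreover, $t_n\to\infty$.*

*Proof.* The trigger's tank is left with room. Giving it spare vehicle capacity, or units assigned to an item priced below $V_j$, would raise the net value. Hence the vehicle is full and $\pi_n\ge V_j\overline D$. The subset $\{j\}$ was available, so $L_n\le C_{\{j\}}$.

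By (1), a bounded time interval contains finitely many short dispatches. By their spacing, it also contains finitely many complete ones. □

### 2.2. A Quadratic Inequality

Say that a subset $P$ *fits* if $\sum_{i\in P}q_i\le\overline D$. Let $\Lambda_j(N)$ be the total shortfall of the complete dispatches $n\le N$ with trigger $j$.

If the items of $P$ stock out often, then at a typical stockout several others must be nearly empty, which makes $P$ attractive. The next lemma quantifies this, however different the $\tau_i$ may be.

**Lemma 2.** *If $P$ fits, then for every $N$,*

$$
\sum_{j\in P}V_jq_j\tau_j\,\Lambda_j(N)\le C_P^2\,(t_N+\tau_{\max}). \tag{2}
$$

*Proof.* Let $A$ be the set of complete dispatches $n\le N$ with $j_n\in P$ and $L_n>0$. For $n\in A$, put $w_n=V_{j_n}q_{j_n}$ and define the ramp

$$
\phi_n(t)=\begin{cases}1-(t_n-t)/\tau_{j_n}, & t_n-\tau_{j_n}<t\le t_n,\\ 0,&\text{otherwise.}\end{cases}
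$$

Ramps with the same trigger are positive on disjoint intervals.

Take $m\le n$ in $A$, and let $i=j_n$. Item $i$ is empty just before dispatch $n$, so $s_{i,m}\le\lambda_i(t_n-t_m)$. Its tank therefore has room for $q_i\phi_n(t_m)$ units at dispatch $m$.

Consequently, at dispatch $m$ the dispatcher could have chosen $P$ and delivered $q_{j_n}\phi_n(t_m)$ to $j_n$ for every $n\in A$ with $n\ge m$. This is feasible because each item receives at most one nonzero term, $P$ fits, and $P$ contains the empty item $j_m$. The chosen dispatch has net value $-L_m$, so

$$
L_m\le C_P-\sum_{n\in A,\ n\ge m}w_n\phi_n(t_m). \tag{3}
$$

Now $\int\phi_m=\tau_{j_m}/2$. For $n\ge m$, the ramp $\phi_n$ is nondecreasing on $(-\infty,t_m]$, and $\phi_m$ vanishes after $t_m$. Hence

$$
\tau_{j_m}\phi_n(t_m)\ge2\int\phi_m\phi_n .
$$

Multiply (3) by $w_m\tau_{j_m}$, sum over $m\in A$, and write $X=\sum_{n\in A}w_n\phi_n$. This yields

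$$
\sum_{m\in A}w_m\tau_{j_m}L_m\le 2C_P\int X-2\sum_{\substack{m,n\in A\\ m\le n}}w_mw_n\int\phi_m\phi_n\le\int\left(2C_PX-X^2\right).
$$

The left side equals that of (2). The last integrand is at most $C_P^2$, and it vanishes outside $(-\tau_{\max},t_N]$. □

Total cost is at most revenue plus shortfall. Scaling up the prices raises the first in proportion and lowers the bound (2) on the second in inverse proportion. We now balance the two.

## 3. Square-Root Prices

### 3.1. Derivation

Fix an optimal solution of (NLP) on eligible subsets. Because $d_{i,I}\le q_i$,

$$
\sum_{I\ni i}Z_I\ge\frac1{\tau_i}. \tag{4}
$$

By monotonicity of the costs,

$$
\sum_i\lambda_i\frac{C_{\{i\}}}{\overline D}=\sum_IZ_I\sum_{i\in I}\frac{d_{i,I}}{\overline D}\,C_{\{i\}}\le \mathrm{LB}. \tag{5}
$$

If a subset with $Z_I>0$ fits, keep it as one part. Otherwise split it into two parts: an item with the largest tank, and the rest. Both parts fit, by eligibility.

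Let $z_P$ be the sum of $Z_I$ over the subsets that produce part $P$. With $\sigma=1+\sqrt{k-1}\ge\sqrt k$, inequality (4) and monotonicity give

$$
\sum_{P\ni i}z_P\ge\frac1{\tau_i},\qquad \sum_Pz_PC_P\sqrt{|P|}\le\sigma\,\mathrm{LB}. \tag{6}
$$

For $\alpha,\beta>0$, define

$$
V_i=\frac{\alpha}{\lambda_i}\sum_{P\ni i}z_P\frac{C_P}{\sqrt{|P|}}+\beta\,\frac{C_{\{i\}}}{\overline D}. \tag{7}
$$

When $\alpha=1$, the first term charges each member of $P$ the geometric mean of an equal share $C_P/|P|$ and the whole cost $C_P$. The second term protects against short dispatches. By (5) and (6), the markup is at most $\alpha\sigma+\beta$.

### 3.2. Performance Guarantee

**Theorem 1.** *On every instance, every run under the prices (7) satisfies*

$$
g\le\Big[(1+1/\beta)(\alpha\sigma+\beta)+\sigma/\alpha\Big]\mathrm{LB}. \tag{8}
$$

*In particular:*

*(a) With $\alpha=1$ and $\beta=\sqrt\sigma$, we have $g\le(2\sigma+2\sqrt\sigma+1)\,\mathrm{LB}=(2+o(1))\sqrt k\,\mathrm{LB}$.*

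*(b) For any $\mu>0$, the choice $\alpha=\mu/(2\sigma)$, $\beta=\mu/2$ has markup at most $\mu$ and gives $g\le(\mu+2+4k/\mu)\,\mathrm{LB}$.*

*(c) If $\overline D\ge\sum_i\overline S_i$, one may instead take $\alpha=1$ and $\beta=0$, which gives $g\le2\sqrt k\,\mathrm{LB}$.*

*Proof.* Put $y_P=z_P\sqrt{|P|}/(\alpha C_P)$. Using $q_j=\lambda_j\tau_j$, the Cauchy–Schwarz inequality, and (6),

$$
V_jq_j\tau_j\sum_{P\ni j}y_P\ \ge\ \tau_j^2\Bigg(\sum_{P\ni j}\frac{z_PC_P}{\sqrt{|P|}}\Bigg)\Bigg(\sum_{P\ni j}\frac{z_P\sqrt{|P|}}{C_P}\Bigg)\ \ge\ \tau_j^2\Bigg(\sum_{P\ni j}z_P\Bigg)^2\ \ge\ 1 .
$$

Multiply (2) by $y_P$ and sum over the parts. The complete dispatches then have total shortfall

$$
\sum_j\Lambda_j(N)\le(t_N+\tau_{\max})\sum_Py_PC_P^2\le\frac{\sigma}{\alpha}\,\mathrm{LB}\,(t_N+\tau_{\max}).
$$

By Lemma 1 and (7), a short dispatch has $L_n\le\pi_n/\beta$. Together with (1), this gives

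$$
\sum_{n\le N}C_{I_n}\le\Big(1+\frac1\beta\Big)\sum_iV_i(\overline S_i+\lambda_it_N)+\frac\sigma\alpha\,\mathrm{LB}\,(t_N+\tau_{\max}).
$$

Divide by $t_{N+1}\ge t_N$ and let $N\to\infty$ to obtain (8).

Parts (a) and (b) follow by substitution, using $\sigma^2\le2k$. In case (c), every subset fits, so $\sigma$ may be replaced by $\sqrt k$. No dispatch is short, so the factor $1+1/\beta$ disappears. □

The proof compares the dispatcher's choice only with singletons, with the parts $P$, and with other quantities on the chosen subset. The guarantee therefore survives if the dispatcher searches only the eligible subsets, as in Adelman's experiments.

The dual prices admit no bound of this kind.

**Example 2 (Dual Prices Have Unbounded Ratio).** Let $M\ge2$ be an integer and $\overline D=4$. Three customers lie on a tree, with tour costs $C_A=4$, $C_B=M+1$, and $C_J=C_{BJ}=M+\tfrac32$. Adding $A$ to any other tour costs 3. The remaining data and the dual prices are:

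| Item | $\overline S_i$ | $\lambda_i$ | $V_i^*$ |
|---|---|---|---|
| $A$ | $4M$ | $\frac89(4M-\frac14)$ | $1$ |
| $B$ | $2$ | $2$ | $(M+1)/2$ |
| $J$ | $1$ | $8/9$ | $1/2$ |

These prices are dual feasible. They give net value zero to a full load for $A$, to filling $B$, and to filling $B$ and $J$ together. Running those three dispatches at rates $\lambda_A/4$, $1/9$, and $8/9$ meets demand. Hence the prices are the unique dual optimum.

Start with full tanks. At time 1, customer $B$ is served alone. At time $9/8$, customer $J$ is empty and $B$ has room for $1/4$. Filling $J$ earns $1/2$, whereas giving the remaining capacity to $A$ earns at least $15/4-3=3/4$ after the detour. The dispatcher therefore makes $M$ trips that visit $J$ without delivering to it, as (R) permits. Then $A$ is full, $J$ is filled, and the cycle repeats.

Thus $g\ge8M^2/9$. Serving $A$ directly and $BJ$ once per unit time costs at most $6M$, so $g/g^*\ge4M/27$.

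## 4. The Limits of Pricing

### 4.1. A Three-Vehicle Instance

Fix integers $a\ge2$ and $1\le m\le a$. The items are $0,1,\dots,2a+m$, all with unit tanks, and $\overline D=2a+m+1$. Item 0 has rate $1/(m+2)$. The other items, called *ordinary*, have rate one. There are three kinds of dispatch:

- A *courier* visits one ordinary item and costs 1.
- A *van* visits between 2 and $a$ ordinary items and costs 2.
- A *barge* visits any other subset, including any that contains item 0, and costs $m+2$.

These costs are monotone. One barge every $m+2$ time units, with at most three vans or couriers at each other integer time, shows that $\mathrm{LB}\le g^*\le7$.

High prices tempt the dispatcher to use the barge. Low prices leave $m$ items that are not worth a third van.

**Lemma 3.** *Suppose that $m^2\le a$, or that the markup is at most $2a/(7m)$. Then every run has $g\ge m+2$.*

*Proof.* Prices are positive and capacity never binds, so every visited tank is filled. Adding items to a barge is free, so a barge leaves all tanks full.

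Item 0 forces a barge eventually. Measure time from that moment. By induction, stockouts then occur only at integer times, and all ordinary items are empty at each positive integer time. It suffices to show that each such time costs at least $m+2$. This is clear if a barge is used, so suppose none is.

Let $W$ be the total price of the $m$ lowest-priced ordinary items. We claim that $W\le1$.

- Suppose $m^2\le a$. The first dispatch at this time serves at most $a$ items, costs at least 1, and is no worse than a barge. Hence the $a+m$ lowest ordinary prices sum to at most $m+1$. Therefore $W\le m(m+1)/(a+m)\le1$.
- Under the markup assumption, the ordinary prices sum to at most $2a/m$, since $\mathrm{LB}\le7$. Therefore $W\le2a/(2a+m)\le1$.

Each courier or van serves the highest-priced empty items. A van serves $a$ of them, or all that remain. After two vans, the items still empty are therefore worth at most $W$. A third van would have net value at most $-1$, while a courier has net value greater than $-1$.

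So $v\le2$ vans are used, and the cost is at least $2v+(2a+m-va)\ge m+4$. □

### 4.2. The Worst-Case Ratio

**Theorem 2.** *For every $k\ge7$ and $1\le\mu\le\infty$, there is an instance with monotone costs and at most $k$ items on which every positive price vector of markup at most $\mu$, and every run, satisfy*

$$
\frac g{g^*}\ge\max\Big\{\frac{\sqrt k}{13},\ \frac{k}{74\mu}\Big\}.
$$

*Proof.* Take $a=\lfloor(k-1)/3\rfloor$ and $m=\lfloor\max\{\sqrt a,\,2a/(7\mu)\}\rfloor$. Then $1\le m\le a$, there are at most $3a+1\le k$ items, and one hypothesis of Lemma 3 holds. Since $a+1\ge k/3$,

$$
g\ge m+2\ge\max\Big\{\sqrt a+1,\ \frac{2a}{7\mu}+1\Big\}\ge\max\Big\{\sqrt{k/3},\ \frac{2k}{21\mu}\Big\}.
$$

Now divide by $g^*\le7$. □

Let $\rho(k,\mu)$ be the supremum, over instances whose eligible subsets have at most $k$ items, of the best ratio $g/g^*$ that prices of markup at most $\mu$ can guarantee over all runs.

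**Corollary 1.** *Uniformly in $k\ge1$ and $1\le\mu\le\infty$,*

$$
\rho(k,\mu)=\Theta\big(\sqrt k+k/\mu\big).
$$

*Proof.* Theorem 1(b), applied with markup $\min\{\mu,2\sqrt k\}$, gives $\rho\le4\sqrt k+2+4k/\mu$. The lower bound is Theorem 2, or $\rho\ge1$ when $k<7$. □

Hence any pricing method with ratio $O(\sqrt k)$ on all instances must sometimes use a markup of $\Omega(\sqrt k)$. Methods with bounded markup have worst-case ratio of order $k$, the same as direct shipment.

The $\sqrt k$ barrier extends beyond constant linear prices. When $m^2\le a$, the proof of Lemma 3 uses only that every additional unit delivered has positive value and that values add across items. It therefore applies when the revenue is $\sum_i[F_i(s_i+d_i)-F_i(s_i)]$ for any strictly increasing functions $F_i$. It also applies when management revises prices between distinct stockout times.

The costs in §4.1 are not subadditive once $m>4$. The need for a markup, however, does not depend on this.

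**Example 3 (Submodular Costs).** Take $a+m$ items with unit tanks and unit rates, where $1\le m\le a/(4\mu)$ and $\mu\ge1$. Let $\overline D=a$ and $C_I=\min\{|I|,2\}$. Then $k=a$ and $g^*\le4$. Start with empty tanks, and break ties so that no tank is partly filled.

Under markup at most $\mu$, the $m$ lowest prices sum to at most $4\mu m/(a+m)\le1$. As in Lemma 3, a second van is never used at the same stockout time. Hence $g\ge m+2$, and the largest admissible $m$ gives $g/g^*\ge k/(16\mu)$.

## 5. Routing Costs

Let $(\mathrm R_\infty)$ denote (R) without the vehicle capacity constraint. It coincides with (R) when $\overline D\ge\sum_i\overline S_i$. Under $(\mathrm R_\infty)$ every visited tank is filled. Write $\theta_i=\overline S_i/\lambda_i$.

### 5.1. Prices from a Forest

Arrange the items in a rooted forest in which each parent $p(i)$ satisfies $\theta_{p(i)}\le\theta_i$. Suppose that numbers $c_i>0$ satisfy

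$$
C_{\{i\}}\le c_i\ \text{ if $i$ is a root},\qquad C_{I\cup\{i\}}\le C_I+c_i\ \text{ whenever }p(i)\in I. \tag{9}
$$

**Lemma 4.** *Suppose every path to a root has at most $h$ items, and set $V_i=hc_i/\overline S_i$. Then every dispatch of $(\mathrm R_\infty)$ at time $\max_i\theta_i$ or later has nonnegative net value. Consequently $g\le h\sum_ic_i/\theta_i$.*

*Proof.* Consider such a dispatch $n$, with trigger $j$. Let $j=i_1,i_2,\dots,i_H$ be the path to its root, and put

$$
u_b=t_n-\theta_j+(b-1)\theta_j/h\ge0 .
$$

We claim that no dispatch $m<n$ with $t_m>u_b$ visits $i_b$. This holds for $b=1$, since otherwise $j$ would not be empty at dispatch $n$.

Suppose it holds for $b$. At any dispatch $m\le n$ with $t_m\ge u_b$, the value of filling $i_b$ is at least

$$
V_{i_b}\lambda_{i_b}(t_m-u_b)\ge c_{i_b}\,\frac{h(t_m-u_b)}{\theta_j}. \tag{10}
$$

If $t_m>u_{b+1}$, this exceeds $c_{i_b}$. A dispatch $m<n$ at such a time omits $i_b$. If it visited $i_{b+1}$, then by (9) adding $i_b$ would improve it. This proves the claim for $b+1$.

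Since $t_n=u_{h+1}\ge u_{b+1}$, inequality (10) shows that each $i_b$ is worth at least $c_{i_b}$ at dispatch $n$. By (9), the whole path costs at most $\sum_bc_{i_b}$. A dispatch with nonnegative net value is therefore available.

After finitely many dispatches, cost never exceeds revenue. By (1), the revenue rate is at most $\sum_i\lambda_iV_i=h\sum_ic_i/\theta_i$. □

### 5.2. Constructing the Forest

Now let $C_I$ be the length of a shortest tour through the depot and $I$ in a metric $\delta$. Let $\delta_i>0$ be the distance from $i$ to the depot. Assume $k\ge2$, and put $\ell=\lceil\log_2k\rceil$. The packing argument below is of the kind used for online Steiner trees (Imase and Waxman 1991).

**Lemma 5.** *There is a forest satisfying (9), with $h=\ell+1$, such that $\sum_{i\in I}c_i\le4(2\ell-1)C_I$ whenever $1\le|I|\le k$.*

*Proof.* Process the items in nondecreasing order of $\theta_i$. Give item $i$ the smallest radius $r_i\ge\delta_i/k$, among integer powers of two, for which one of the following holds:

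- (i) $\delta_i\le2r_i$;
- (ii) some earlier item $j$ has $r_j\ge2r_i$ and $\delta(i,j)\le r_i$.

If (i) holds, make $i$ a root. Otherwise set $p(i)=j$. With $c_i=4r_i$, the triangle inequality gives (9).

*Depth.* Radii at least double along a path $i_1,i_2,\dots$, so $\delta(i_1,i_b)<r_{i_b}$. If $i_b$ is not a root, then

$$
2r_{i_b}<\delta_{i_b}<\delta_{i_1}+r_{i_b}.
$$

The nonroot items on the path thus have distinct radii in $[\delta_{i_1}/k,\ \delta_{i_1})$. There are at most $\ell$ of them.

*Weight.* Fix $I$ with $|I|\le k$. Its radii below $C_I/k$ sum to at most $C_I$.

If $i\in I$ has $r_i\ge C_I/k$, then $r_i/2\ge\delta_i/k$. So the value $r_i/2$ was considered, and it failed both tests. Failure of (i) gives $r_i<\delta_i\le C_I/2$, which leaves at most $\ell-1$ possible radii in $[C_I/k,\ C_I/2)$.

Fix one such radius $r$. By the failure of both tests, the items of $I$ with radius $r$ are more than $r/2$ from one another and from the depot. There are therefore at most $2C_I/r$ of them. Hence $\sum_{i\in I}r_i\le C_I+2(\ell-1)C_I$. □

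### 5.3. Performance Guarantee

**Theorem 3.** *For metric routing costs and $k\ge2$, there are prices under which every run of $(\mathrm R_\infty)$, with overloaded tours suitably cut into truckloads, has cost rate at most $8\ell(\ell+1)\,\mathrm{LB}$. If $\overline D\ge\sum_i\overline S_i$, this policy is (R) itself.*

*Proof.* Use the forest of Lemma 5 and the prices of Lemma 4. By (4) and $\theta_i\ge\tau_i$, the uncut tours cost at most

$$
h\sum_i\frac{c_i}{\theta_i}\le h\sum_IZ_I\sum_{i\in I}c_i\le4(\ell+1)(2\ell-1)\,\mathrm{LB}
$$

per unit time.

We cut an overloaded tour by the partitioning method of Haimovich and Rinnooy Kan (1985). Lay its deliveries end to end in tour order, and cut at the points $u+\overline D\,\mathbb Z$. A cut inside the delivery to $i$ adds a round trip of length $C_{\{i\}}$. For $u$ uniform on $[0,\overline D)$, the expected addition is $\sum_id_iC_{\{i\}}/\overline D$, so some $u$ adds no more than this.

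The pieces are dispatched at the same instant, which leaves the inventory trajectory unchanged. By (1) and (5), cutting adds at most $\mathrm{LB}$ to the cost rate. Finally, $4(\ell+1)(2\ell-1)+1\le8\ell(\ell+1)$. □

## 6. Solution to Example 1

Write $V_i=\epsilon+v_i$. The dual constraints imply $\sum_iv_i^+\le1$. Since $\lambda_1$ is strictly the largest rate, the unique dual optimum is $V_1^*=1+\epsilon$ and $V_i^*=\epsilon$ for $i\ge2$.

A customer $i\ge2$ that is not empty is worth less than its spur. It is therefore visited only when empty, at intervals of exactly $1/\lambda_i$. If two such customers $i$ and $j$ are both visited at times $t<t'$, then $(t'-t)(\lambda_i-\lambda_j)$ is a nonzero integer, so $t'-t\ge1/\epsilon$. Counting distinct dispatch times, every run has

$$
g\ge(k-1)(1-\epsilon)-\binom{k-1}{2}\epsilon,\qquad\text{whereas}\qquad g^*\le1+k\epsilon .
$$

The resulting lower bound on $g/g^*$ tends to $k-1$ as $\epsilon\to0$.

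Now make customer 1 the root and every other customer its child, with $c_1=1+\epsilon$ and $c_i=\epsilon$ otherwise. Lemma 4 with $h=2$ prescribes exactly the prices $2V^*$, and gives $g\le2\,\mathrm{LB}$ from every initial state.

## 7. Concluding Remarks

The math program (NLP) plays two roles. Its dual solution measures cost, while its primal solution, through (7), yields prices whose worst-case control performance is optimal up to a constant factor.

Our results concern growth in $k$, and we report no experiments. The bound in Theorem 1(a) improves on the ratio $k$ only for $k\ge15$, so it does not argue against dual prices on the short routes of Adelman's study.

Two questions remain open. We do not know whether the $\sqrt k$ barrier for unrestricted prices persists under subadditive costs. Nor do we know whether the unmodified rule (R) admits a polylogarithmic guarantee for routing costs when vehicle capacity binds.
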